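# An Arcsine Law for the Robust $\mathcal H_\infty$ Performance of Leader-Following Consensus on Directed and Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For single-integrator consensus on a tree with one leader, directing the edges away from the leader replaces the $\mathcal H_\infty$ norm by its square root. On a platoon of $N$ followers, the norm drops from order $N^2$ to order $N$. We determine how much of this advantage survives when the agents share an unknown stable linear multiplicative perturbation of $\mathcal H_\infty$ norm at most $\varepsilon\in(0,1)$. Over all static protocols with bounded real weights and a fixed communication range of at least two, the least worst-case norm of the platoon has exact order
$$N^{\,1+\frac2\pi\arcsin\varepsilon}.$$
The lower bound follows from an inequality between nominal and worst-case performance that holds on every graph. The upper bound is attained by an explicit acyclic design that applies to every rooted tree. For perturbations that differ between agents and $\varepsilon<1/\sqrt2$, we give upper and lower exponents whose difference is $O(\varepsilon^2)$.

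## 1. Introduction

Robust control is concerned with both external disturbances and errors in the model. For large networks, the effect of disturbances has been related closely to the structure of the graph [1–4]. In particular, Pirani, Sandberg and Johansson [1] proved that leader-following consensus on a tree with one leader satisfies
$$\|G\|_{\infty,d}=\|G\|_{\infty,u}^{1/2},\tag{1}$$
where the subscripts refer to the directed tree and its undirected counterpart. They also studied which additional edges improve a directed tree. Identity (1) is a strong argument for directed architectures, but it assumes that the agents are exact integrators.

With other agent dynamics, direction can be harmful. Loops with two integrators amplify disturbances exponentially on homogeneous directed paths and trees [5, 6] and on uniformly asymmetric platoons [7], and they lose stability on some directed graph families [8]. Bode-type limitations for strings appear in [9, 10], and heterogeneous dynamic controllers are used against amplification in [11]. Consensus with uncertain agents or links is studied in [12–14]. To our knowledge, the best worst-case disturbance gain achievable by choosing the directed graph and its weights has not been determined.

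We address this question for single integrators with static, bounded weights of bounded range. The agents share a stable linear multiplicative perturbation of norm at most $\varepsilon\in(0,1)$. Put
$$\nu=1+\tfrac2\pi\arcsin\varepsilon .$$
The contributions are as follows.

1. We prove a trade-off between the nominal and worst-case norms on every graph, allowing directed cycles and negative weights. On a platoon, a nominal norm of at most $N^b$ with $b<\nu$ forces a worst-case norm of order at least $\exp(cN^{1-b/\nu})$.

2. We show that every rooted tree can be reweighted and given edges from grandparents so that its worst-case norm is at most
$$C\,\|G\|_{\infty,u}^{\frac12+\frac1\pi\arcsin\varepsilon},$$
with $C$ depending only on $\varepsilon$. This is the robust form of (1), and paths show that its exponent is optimal.

3. We deduce that the optimum for a platoon with range at least two has exact order $N^\nu$. The directed and undirected scalings of [1] are thus the two ends of one law. When gain is measured in the maximum-row-sum norm, the optimum has order $D^\nu$ on every graph of depth $D$.

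Several ideas are borrowed. Reducing identical agents to one complex parameter is standard [15]. The lower bound uses the Phragmén–Lindelöf method. It is closest in spirit to the waterbed argument of Middleton and Braslavsky [9], and it uses locality as in Carne's bound for Markov chains [16]. The design approximates a fractional power of the frequency variable by poles and zeros, following Bode's constant-phase loop [17] and Oustaloup's filters [18]. Here the poles and zeros must be supplied by the uncertain agents themselves, and every stretch of the network must have bounded amplification.

Section 2 fixes notation and Section 3 states the problem. Section 4 contains the bounds for general networks. Section 5 gives the design for trees, Section 6 treats platoons, and Section 7 concludes.

## 2. Notations and Definitions

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a finite connected undirected graph describing the layout of the agents. Its vertices are partitioned into nonempty sets of leaders $\mathfrak S$ and followers $\mathfrak F$, with $N=|\mathfrak F|$. The *depth* $d(v)$ is the distance from $v$ to $\mathfrak S$, and $D=\max_v d(v)$.

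**Definition 1 (Protocol).** A *protocol of range $r$* is a family of real weights $A_{vu}$, for $v\in\mathfrak F$ and $u\in\mathcal V\setminus\{v\}$, such that
$$\sum_u|A_{vu}|\le1,\qquad A_{vu}=0\ \text{ if }\operatorname{dist}(v,u)>r .$$
We identify it with its grounded Laplacian $\mathcal L\in\mathbb R^{N\times N}$, given by $\mathcal L_{vv}=\sum_uA_{vu}$ and $\mathcal L_{vu}=-A_{vu}$ for distinct followers $u,v$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\rm row}$ for the maximum absolute row sum, and $j$ for the imaginary unit. Powers are principal powers. Positive constants $c,C,C'$ depend only on $\varepsilon$ and may change from line to line.

A *rooted forest* is a forest with exactly one leader in each component. Direct it away from the leaders, and let $\mathcal L_{g,d}$ and $\mathcal L_{g,u}$ be its directed and undirected grounded Laplacians with unit weights. The matrix $R=\mathcal L_{g,d}^{-1}$ has $R_{vu}=1$ if $u=v$ or $u$ is an ancestor of $v$, and $R_{vu}=0$ otherwise. The nominal $\mathcal H_\infty$ norms equal the DC gains, and $\mathcal L_{g,d}^T\mathcal L_{g,d}=\mathcal L_{g,u}$ [1]. For a forest of depth $D$, therefore,
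$$\|G\|_{\infty,d}=\|G\|_{\infty,u}^{1/2}=\|R\|\ge D/2,\qquad \|R\|_{\rm row}=D.\tag{2}$$
The inequality follows by evaluating $x^TRx$ at the indicator vector of the followers on a longest path from a leader.

## 3. Problem Statement

The leaders hold constant states, which by linearity we set to zero. Follower $v$ obeys
$$\dot\psi_v=(1+\Delta_v)\eta_v+w_v,\qquad \eta_v=\sum_uA_{vu}(\psi_u-\psi_v).$$
Here $w_v$ is a disturbance, and $\Delta_v$ is a stable proper real-rational transfer function of $\mathcal H_\infty$ norm at most $\varepsilon$. With $\Delta=\operatorname{diag}(\Delta_v)$, the transfer matrix from the disturbances to the followers' states is
$$G_\Delta(s)=\big(sI+(I+\Delta(s))\mathcal L\big)^{-1}.$$

**Definition 2 (Worst-case norms).** Let
$$\gamma_\varepsilon(\mathcal L)=\sup_{\Delta}\ \sup_{\operatorname{Re}s\ge0}\|G_\Delta(s)\|,$$
where all $\Delta_v$ are equal. The value is infinite if one of the inverses does not exist. Define $\bar\gamma_\varepsilon$ in the same way with the $\Delta_v$ chosen independently. Define $\gamma^{\rm row}_\varepsilon$ as $\gamma_\varepsilon$, with $\|\cdot\|_{\rm row}$ in place of $\|\cdot\|$.

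Thus $\gamma_0$ is the nominal $\mathcal H_\infty$ norm, and $\gamma_0\le\gamma_\varepsilon\le\bar\gamma_\varepsilon$. Rescaling time gives $\gamma_\varepsilon(\rho\mathcal L)=\gamma_\varepsilon(\mathcal L)/\rho$ for $\rho>0$, so the bound on the weights in Definition 1 only fixes the unit of time. Our objective is to minimize $\gamma_\varepsilon$ over protocols of a given range.

Throughout, $0<\varepsilon<1$ and
$$\theta=\frac\pi2+\arcsin\varepsilon,\qquad \nu=\frac{2\theta}{\pi},\qquad \bar\nu=\frac{\pi}{2\arccos\varepsilon}=\frac1{2-\nu}.$$
Let $\Sigma=\{te^{j\phi}:t\ge0,\ |\phi|\le\theta\}$. Note that $\cos\theta=-\varepsilon$ and $1<\nu<2$.

**Lemma 1.** *Let $M=\sup_{z\in\Sigma}\|(zI+\mathcal L)^{-1}\|$. Then $M\le\gamma_\varepsilon\le M/(1-\varepsilon)$. The same holds for the row norm.*

*Proof.* For a common perturbation,
$$G_\Delta(s)=(1+\Delta(s))^{-1}(zI+\mathcal L)^{-1},\qquad z=\frac{s}{1+\Delta(s)}.$$
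Since $|\arg(1+\Delta(s))|\le\arcsin\varepsilon$, we have $z\in\Sigma$ when $\operatorname{Re}s\ge0$. This proves the upper bound.

For the lower bound, $\Delta=0$ covers the closed right half-plane. By conjugation, it remains to consider $\arg z=\pi/2+\varphi$ with $0<\varphi\le\arcsin\varepsilon$. Put
$$\delta=-je^{-j\varphi}\sin\varphi,\qquad \omega=|z|\cos\varphi .$$
Then $1+\delta=e^{-j\varphi}\cos\varphi$ and $z=j\omega/(1+\delta)$. For a suitable $a>0$, the admissible perturbation $\Delta(s)=\sin\varphi\,\frac{a-s}{a+s}$ takes the value $\delta$ at $j\omega$. Hence $\|(zI+\mathcal L)^{-1}\|\le|1+\delta|\gamma_\varepsilon\le\gamma_\varepsilon$. ∎

## 4. Bounds on Worst-Case $\mathcal H_\infty$ Norms for Directed and Undirected Networks

### 4.1 Undirected Networks

On an undirected network, uncertainty costs only a constant factor. This is a standard small-gain estimate.

**Proposition 1.** *If $\mathcal L$ is symmetric and positive definite, then $\bar\gamma_\varepsilon\le\gamma_0/(1-\varepsilon)$.*

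*Proof.* For $\operatorname{Re}s\ge0$ we have $\|\mathcal L(sI+\mathcal L)^{-1}\|\le1$ and
$$sI+(I+\Delta)\mathcal L=\big(I+\Delta\mathcal L(sI+\mathcal L)^{-1}\big)(sI+\mathcal L).$$
The first factor has an inverse of norm at most $1/(1-\varepsilon)$. ∎

### 4.2 Directed Networks

The directed trees in (1) behave differently, because of the familiar resolvent growth of bidiagonal matrices [19].

**Example 1.** For a directed tree of depth $D$ with unit weights, one entry of $(zI+\mathcal L_{g,d})^{-1}$ is $(1+z)^{-D}$. Taking $z=\varepsilon e^{j\theta}$ in Lemma 1 gives $\gamma_\varepsilon\ge(1-\varepsilon^2)^{-D/2}$.

The next theorem shows that every network with sufficiently good nominal performance suffers a loss of this kind.

**Theorem 1.** *Consider a protocol of range $r$ on any graph, with $\gamma_0<\infty$. Let $X$ be a nonempty set of followers, each of depth at least $\ell>0$, and put $\kappa=\sqrt{N/|X|}$. Then*
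$$\gamma_\varepsilon\ \ge\ \frac{\gamma_0}{8\kappa}\exp\left(\frac{\ell}{16\pi r\,\gamma_0^{1/\nu}}\right).\tag{3}$$
*The same inequality holds for $\gamma^{\rm row}_\varepsilon$ and $\gamma^{\rm row}_0$, with $\ell=D$ and $\kappa=1$.*

*Proof.* We may assume $\gamma_\varepsilon<\infty$. Put $\alpha=1/\nu$ and $m=\lceil\ell/r\rceil$. The average response of $X$ to a common motion of the leaders is
$$F(z)=\frac{\mathbf 1_X^T(zI+\mathcal L)^{-1}\mathcal L\mathbf 1}{|X|}=1-z\,\frac{\mathbf 1_X^T(zI+\mathcal L)^{-1}\mathbf 1}{|X|}.$$
It satisfies
$$F(0)=1,\qquad |F(z)|\le1+\kappa|z|\,\|(zI+\mathcal L)^{-1}\|.\tag{4}$$

*Large $z$.* The vector $\mathcal L\mathbf 1$ vanishes at depths greater than $r$. By induction, $\mathcal L^k\mathbf 1$ vanishes at depths greater than $kr$, so it vanishes on $X$ for $1\le k<m$. Since $\|\mathcal L\|_{\rm row}\le2$, the Neumann series gives
$$|F(z)|\le\sum_{k\ge m}4^{-k}\le e^{-m}\qquad(|z|=8).\tag{5}$$

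*The sector.* Let $B=\kappa\gamma_\varepsilon$. For $z\in\Sigma$ we have $\operatorname{Re}z^\alpha\ge0$, with equality on the two boundary rays. Thus $|1+(Bz)^\alpha|^\nu\ge\max\{1,B|z|\}$. Consider
$$H(z)=\frac{F(z)\exp\big(m(z/8)^\alpha\big)}{(1+(Bz)^\alpha)^\nu}.$$
This function is continuous on $\Sigma\cap\{|z|\le8\}$ and analytic in the interior. On the rays, Lemma 1 and (4) give $|H|\le2$. On the arc, (5) gives $|H|\le1$. By the maximum principle, for $t\le8$ and $|\phi|\le\theta$,
$$|F(te^{j\phi})|\le2\big(1+(Bt)^\alpha\big)^\nu\exp\big(-m(t/8)^\alpha\cos\alpha\phi\big).\tag{6}$$

*Small $z$.* The eigenvalues of $\mathcal L$ have modulus at most $2$, so $\gamma_0\ge\|\mathcal L^{-1}\|\ge1/2$. Put
$$t_0=\frac1{2\gamma_0}\le1,\qquad \Lambda=\frac{\kappa\gamma_\varepsilon}{\gamma_0}\ge\kappa\ge1.$$
On the disc $|z|\le t_0$ the resolvent has norm at most $2\gamma_0$. Hence $F$ is analytic there, and $|F|\le1+\kappa\le8\Lambda$. Moreover, at $t=t_0$ the factor in front of the exponential in (6) is at most $2\cdot2^\nu\Lambda\le8\Lambda$.

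Apply the mean value inequality to $\log|F|$ on the circle $|z|=t_0$, using (6) on the part inside $\Sigma$. This gives
$$0\le\log(8\Lambda)-\frac{m}{(16\gamma_0)^\alpha}\cdot\frac1{2\pi}\int_{-\theta}^{\theta}\cos\alpha\phi\,d\phi
=\log(8\Lambda)-\frac{m}{\pi\alpha(16\gamma_0)^\alpha}.$$
Since $\alpha\le1$, inequality (3) follows.

For the row norm, let $X$ consist of one follower of depth $D$. Then (4) holds in that norm with $\kappa=1$, and the rest of the proof is unchanged. ∎

Eliminating the nominal norm leaves a bound that depends only on the graph.

**Corollary 1.** *With $X$, $\ell$ and $\kappa$ as in Theorem 1, every protocol of range $r$ satisfies*
$$\gamma_\varepsilon\ge\left(\frac{\ell}{16\pi r\log(8\kappa)}\right)^{\nu},\qquad \gamma_\varepsilon^{\rm row}\ge\left(\frac{D}{105\,r}\right)^\nu .$$

*Proof.* Assume $\gamma_0<\infty$, and put $Y=\ell/(16\pi r)$, $y=Y\gamma_0^{-1/\nu}$ and $y_0=\log(8\kappa)>2$. If $y\le y_0$, then $\gamma_\varepsilon\ge\gamma_0\ge(Y/y_0)^\nu$. Otherwise (3) gives
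$$\gamma_\varepsilon\ge Y^\nu y^{-\nu}e^{y-y_0}\ge(Y/y_0)^\nu,$$
because $y^{-\nu}e^y$ increases for $y\ge2$. The row bound follows in the same way, since $16\pi\log8<105$. ∎

## 5. Relations Between Worst-Case Norms of Directed and Undirected Networks

We now construct networks that attain the exponent $\nu$. Estimate (6) suggests the target. Each step away from the leader should multiply a slow signal by approximately $\exp(-cz^{1/\nu})$, which has modulus one on the boundary of $\Sigma$.

### 5.1 Adding Edges to Directed Trees

Take a rooted forest and numbers $0<a_i\le b_i\le1$ and $0<k_i\le1$, for $i\ge1$. Assign weights as follows.

- A follower of depth $2i-1$ gives weight $a_i$ to its parent.
- A follower of depth $2i$ gives weight $k_i(1-a_i/b_i)$ to its parent and weight $k_ia_i/b_i$ to its grandparent.

This is an acyclic protocol of range two with non-negative weights. Along any path from a leader the added edges do not overlap, like the non-interfering edges of [1].

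Let $Z=\operatorname{diag}(z_v)$ and consider $(Z+\mathcal L)x=w$. Take a follower of depth $2i$ with parameter $z'$, whose parent has parameter $z$. If $w$ vanishes at both, the follower's value is its grandparent's value multiplied by
$$\Phi_i=\frac{1}{1+z'/k_i}\cdot\frac{1+z/b_i}{1+z/a_i}.\tag{7}$$
We need all products of at most $D$ consecutive factors to be bounded.

Common and independent perturbations can be handled together. For $t>0$, define a set $\mathcal Z(t)\subset\Sigma$, a kernel $K$ and an exponent $\alpha$ as follows.

| Case | $\mathcal Z(t)$ | $K(u)$ | $\alpha$ |
|---|---|---|---|
| Common, $0<\varepsilon<1$ | $\{te^{j\theta},te^{-j\theta}\}$ | $\dfrac{u(u-\varepsilon)}{1-2\varepsilon u+u^2}$ | $1/\nu$ |
| Independent, $0<\varepsilon<1/\sqrt2$ | $\{jt/(1+\delta):\lvert\delta\rvert\le\varepsilon\}$ | $\dfrac{u(u-\varepsilon)}{1-\varepsilon^2+u^2}$ | $1/\bar\nu$ |

In both cases $1/2<\alpha<1$.

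**Lemma 2.** *In both cases, $\operatorname{Re}\frac{z}{\lambda+z}\ge K(t/\lambda)$ for all $z\in\mathcal Z(t)$ and $\lambda>0$, and*
$$\int_0^\infty K(u)\,u^{-\alpha-1}\,du=0.\tag{8}$$

*Proof.* In the common case the first claim is an equality, since $\cos\theta=-\varepsilon$. The integral in (8) is the real part of
$$\int_0^\infty\frac{ue^{j\theta}}{1+ue^{j\theta}}\,u^{-\alpha-1}du=\frac{\pi e^{j\alpha\theta}}{\sin\pi\alpha},$$
and $\alpha\theta=\pi/2$.

In the independent case, put $u=t/\lambda$. Then $z/(\lambda+z)=u/\zeta$, where $\zeta=u-j(1+\delta)$ lies in the disc with center $u-j$ and radius $\varepsilon$. Inversion maps this disc to the disc with center $(u+j)/(u^2+1-\varepsilon^2)$ and radius $\varepsilon/(u^2+1-\varepsilon^2)$. This proves the first claim. With $\sigma=\sqrt{1-\varepsilon^2}$, the integral in (8) equals
$$\frac{\pi}{2\sigma^{1+\alpha}}\left(\frac{\sigma}{\sin(\pi\alpha/2)}-\frac{\varepsilon}{\cos(\pi\alpha/2)}\right),$$
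which vanishes because $\pi\alpha/2=\arccos\varepsilon$. ∎

For $0<a\le b\le\infty$, define
$$E_t(a,b)=\int_a^bK(t/\lambda)\,\frac{d\lambda}{\lambda}.$$
We have $\log\big|\frac{1+z/a}{1+z/b}\big|=\int_a^b\operatorname{Re}\frac{z}{\lambda+z}\frac{d\lambda}\lambda$. Lemma 2 therefore gives
$$-\log|\Phi_i|\ge E_t(k_i,\infty)+E_t(a_i,b_i)\qquad\text{for }z,z'\in\mathcal Z(t).\tag{9}$$

The following lemma chooses the weights.

**Lemma 3.** *In both cases, for every integer $D\ge1$ there are sequences with*
$$c\le k_i\le1,\qquad cD^{-1/\alpha}\le a_i\le b_i\le1,\qquad \frac1{a_i}-\frac1{b_i}\le CD^{1/\alpha-1},\tag{10}$$
*such that, for all $t>0$ and every set $I$ of at most $D$ consecutive indices,*
$$\sum_{i\in I}\big(E_t(k_i,\infty)+E_t(a_i,b_i)\big)\ge-C.\tag{11}$$

*Proof.* Write $\hat t=\min\{t,1\}$. The formulas for $K$ give a constant $C_K$, depending only on $\varepsilon$, with
$$|K(u)|+|uK'(u)|\le C_K\min\{u,1\}.\tag{12}$$
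The kernel is negative on $(0,\varepsilon)$ and positive on $(\varepsilon,\infty)$, and $K'(0)<0$. In particular, $E_t(a,b)\ge-C_K$ for all $a\le b$.

*Step 1: a continuous design with a positive margin.* Define
$$\Psi(t)=\int_0^\infty K(t/\lambda)\min\{\lambda^\alpha,1\}\frac{d\lambda}\lambda,\qquad J(v)=-\int_0^vK(u)u^{-\alpha-1}du.$$
By (8) and the sign pattern of $K$, the function $J$ is positive on $(0,\infty)$. Also $J(v)v^{\alpha-1}$ has a positive limit as $v\to0$.

By (8), $\int_0^\infty K(t/\lambda)\lambda^{\alpha-1}d\lambda=0$. Subtract this integral from $\Psi$, substitute $u=t/\lambda$, and integrate by parts:
$$\Psi(t)=\int_0^tJ'(u)(t^\alpha-u^\alpha)\,du=\alpha\int_0^tJ(u)u^{\alpha-1}du\ \ge\ c_0\hat t,\tag{13}$$
where $c_0>0$ depends only on $\varepsilon$.

Since $\alpha>1/2$, we can fix an integer $q_0$ such that
$$\sum_{q\ge q_0}q^{-\alpha-1/2}\le\frac14,\qquad 16C_K\sum_{q\ge q_0}q^{-2\alpha}\le\frac{c_0}2.$$
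Put $\lambda_0=q_0^{-2}$, and fix an integer $P\ge2C_K/(c_0\lambda_0)$. These choices do not depend on $D$. We next approximate the parts of $\Psi$ above and below $\lambda_0$, spending half of the margin (13) on each.

*Step 2: rates above $\lambda_0$.* For $1\le p\le P$, let
$$k^{(p)}=\max\{\lambda_0,(p/P)^{1/\alpha}\}.$$
The fraction of these numbers not exceeding $\lambda$ is zero for $\lambda<\lambda_0$. It is within $1/P$ of $\lambda^\alpha$ on $[\lambda_0,1]$, and it is one for $\lambda\ge1$. Hence
$$\left|\frac1P\sum_pE_t(k^{(p)},\infty)-\int_{\lambda_0}^\infty K(t/\lambda)\min\{\lambda^\alpha,1\}\frac{d\lambda}\lambda\right|\le\frac{C_K\hat t}{P\lambda_0}\le\frac{c_0\hat t}2.\tag{14}$$

*Step 3: rates below $\lambda_0$.* Let $Q=\max\{q_0,\lceil D^{1/(2\alpha)}\rceil\}$. For $q_0\le q\le Q$, put $I_q=[(q+1)^{-2},q^{-2}]$ and
$$h_q=\int_{I_q}\frac{d\lambda}\lambda\le\frac2q,\qquad \mu_q=\int_{I_q}\lambda^{\alpha-1}d\lambda\le q^{-2\alpha}h_q.$$
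Let $f_q$ be the integer power of two in $[g_q,2g_q)$, where
$$g_q=q^{-\alpha-1/2}+\frac{1-\alpha}2\,q^{1-2\alpha}Q^{2\alpha-2}.$$
Since $\sum_{q\le Q}q^{1-2\alpha}\le Q^{2-2\alpha}/(2-2\alpha)$, we have $\sum_qf_q\le1$. The number $f_q$ will be the frequency with which we use the pair
$$b^{(q)}=q^{-2},\qquad a^{(q)}=q^{-2}e^{-\mu_q/f_q}.$$

The first term of $g_q$ gives $f_q\ge q^{-\alpha-1/2}\ge q^{-2\alpha}$. Thus $\mu_q/f_q\le h_q$, so $[a^{(q)},b^{(q)}]\subset I_q$. It also gives $\mu_q/f_q\le2q^{-\alpha-1/2}$, so
$$\sum_q|E_t(a^{(q)},b^{(q)})|\le C_K\sum_q\frac{\mu_q}{f_q}\le\frac{C_K}2.\tag{15}$$
The second term of $g_q$ gives
$$\frac1{a^{(q)}}-\frac1{b^{(q)}}\le(q+1)^2\frac{\mu_q}{f_q}\le\frac{16}{1-\alpha}Q^{2-2\alpha}\le CD^{1/\alpha-1}.$$
Moreover, $a^{(q)}\ge(Q+1)^{-2}\ge cD^{-1/\alpha}$.

The measure $f_q\,d\lambda/\lambda$ on $[a^{(q)},b^{(q)}]$ and the measure $\lambda^{\alpha-1}d\lambda$ on $I_q$ both have mass $\mu_q$. By (12), the oscillation of $K(t/\lambda)$ on $I_q$ is at most $C_Kh_q(q+1)^2\hat t\le8C_Kq\hat t$. Therefore
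$$\left|\sum_qf_qE_t(a^{(q)},b^{(q)})-\int_{(Q+1)^{-2}}^{\lambda_0}K(t/\lambda)\lambda^{\alpha-1}d\lambda\right|\le16C_K\hat t\sum_{q\ge q_0}q^{-2\alpha}\le\frac{c_0\hat t}2.\tag{16}$$

The part of $\Psi$ over $\lambda<(Q+1)^{-2}$ has modulus at most $C_KQ^{-2\alpha}/\alpha\le2C_K/D$. Combining this with (13), (14) and (16), we obtain
$$\overline E_t:=\frac1P\sum_pE_t(k^{(p)},\infty)+\sum_qf_qE_t(a^{(q)},b^{(q)})\ge-\frac{2C_K}D.\tag{17}$$

*Step 4: the order of the weights.* Set $k_i=k^{(p)}$ when $i\equiv p\pmod P$.

Next choose pairwise disjoint residue classes, one modulo $1/f_q$ for each $q$. This can be done greedily in decreasing order of $f_q$. At each step the classes already chosen form a union of classes of the current modulus, and their total density is less than one. On the class belonging to $q$, set $(a_i,b_i)=(a^{(q)},b^{(q)})$. At all other indices set $a_i=b_i=1$. Then (10) holds.

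Given $I$, remove fewer than $P$ indices from its end, so that the remaining length $n\le D$ is a multiple of $P$. The removed terms total at least $-2PC_K$. In the remaining interval, each residue $p$ occurs exactly $n/P$ times, and the number of occurrences of pair $q$ differs from $nf_q$ by at most one. By (15) and (17), the sum in (11) is at least
$$n\overline E_t-\tfrac12C_K-2PC_K\ \ge\ -(2P+3)C_K .$$
This proves (11). ∎

### 5.2 Directed Trees and General Graphs

We can now state the robust counterpart of (1).

**Theorem 2.** *Consider a rooted forest of depth $D$, with unit-weight nominal norms $\|G\|_{\infty,d}$ and $\|G\|_{\infty,u}$.*

*(i) For $0<\varepsilon<1$, there is a protocol with non-negative weights, in which each follower uses only its parent and grandparent, such that*
$$\gamma_\varepsilon\le CD^{\nu-1}\|G\|_{\infty,d}\le C'\,\|G\|_{\infty,u}^{\frac12+\frac1\pi\arcsin\varepsilon},\qquad \gamma_\varepsilon^{\rm row}\le CD^\nu .$$

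*(ii) For $0<\varepsilon<1/\sqrt2$, there is a protocol of the same form such that*
$$\bar\gamma_\varepsilon\le CD^{\bar\nu-1}\|G\|_{\infty,d}\le C'\,\|G\|_{\infty,u}^{\bar\nu/2}.$$

*The constants do not depend on the size or the degrees of the forest.*

*Proof.* Use the protocol of Section 5.1 with the weights of Lemma 3, in the common case for (i) and the independent case for (ii). For $z\in\Sigma$ and $\lambda>0$,
$$|z+\lambda|\ge\lambda\sqrt{1-\varepsilon^2}.\tag{18}$$
When the followers are ordered by depth, $\mathcal L$ is triangular with positive diagonal. Thus $Z+\mathcal L$ is invertible whenever all $z_v\in\Sigma$.

Fix $t>0$ and suppose that all $z_v\in\mathcal Z(t)$. The column $x=(Z+\mathcal L)^{-1}\mathbf e_u$ is supported on $u$ and its descendants. We bound it using (10) and (18).

- If $u$ has depth $2i$, then $|x_u|\le C/k_i\le C'$.
- If $u$ has depth $2i-1$, then $|x_u|\le C/a_i\le C'D^{1/\alpha}$. Each child $v$ of $u$ satisfies
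$$|x_v|=\frac{k_i(1-a_i/b_i)}{|z_v+k_i|\,|z_u+a_i|}\le C\Big(\frac1{a_i}-\frac1{b_i}\Big)\le C'D^{1/\alpha-1}.$$

In either case, values at later even depths are obtained from the first even-depth value by multiplying by at most $D$ consecutive factors (7). These products are bounded by a constant, by (9) and (11). Passing from an even depth to the next odd depth multiplies by a factor $a_i/(z_v+a_i)$, which is bounded by (18). Consequently, entry by entry,
$$\big|(Z+\mathcal L)^{-1}\big|\le C\big(D^{1/\alpha}I+D^{1/\alpha-1}R\big).\tag{19}$$
By (2), the right side has spectral norm at most $C'D^{1/\alpha-1}\|R\|$ and row norm at most $C'D^{1/\alpha}$.

For (i), take $Z=zI$. Then (19) bounds the resolvent on the boundary of $\Sigma$. The resolvent is analytic on $\Sigma$ and vanishes at infinity, so the maximum principle extends (19) to all of $\Sigma$. Now apply Lemma 1.

For (ii), take $Z=s(I+\Delta(s))^{-1}$, so that
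$$G_\Delta=(Z+\mathcal L)^{-1}(I+\Delta)^{-1}.$$
For $\operatorname{Re}s\ge0$ all $z_v$ lie in $\Sigma$, so $G_\Delta$ is stable. For $s=jt$ all $z_v$ lie in $\mathcal Z(t)$, so (19) bounds its $\mathcal H_\infty$ norm.

In both parts, the bound in terms of $\|G\|_{\infty,u}$ follows from (2). ∎

Applying Theorem 2(i) to a breadth-first forest and using Corollary 1 settles the problem in the row norm for all layouts.

**Corollary 2.** *For every connected graph of depth $D$, every $r\ge2$ and every $0<\varepsilon<1$,*
$$\left(\frac{D}{105\,r}\right)^\nu\le\inf_{\mathcal L}\gamma_\varepsilon^{\rm row}(\mathcal L)\le CD^\nu,$$
*where the infimum is over all protocols of range $r$.*

## 6. Application: Vehicle Platooning

Consider the velocity tracking problem of [1]. The layout is a path with the leader at one end, $\psi_v$ is the velocity error of vehicle $v$, and $\Delta_v$ represents unmodeled actuator dynamics. For this layout the upper and lower bounds match in the $\mathcal H_\infty$ norm itself.

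**Theorem 3 (Arcsine law).** *Consider a platoon of $N$ followers, and let $r\ge2$ and $0<\varepsilon<1$. All protocols below have range $r$.*

*(i) For common perturbations,*
$$\left(\frac{N}{244\,r}\right)^{1+\frac2\pi\arcsin\varepsilon}\le\ \inf_{\mathcal L}\gamma_\varepsilon(\mathcal L)\ \le\ C\,N^{1+\frac2\pi\arcsin\varepsilon}.$$

*(ii) Every protocol with $\gamma_0\le N^b$, where $b<\nu$, satisfies*
$$\gamma_\varepsilon\ge\frac1{23}\exp\left(\frac{N^{1-b/\nu}}{32\pi r}\right).$$

*(iii) For independent perturbations and $\varepsilon<1/\sqrt2$,*
$$\left(\frac{N}{244\,r}\right)^{\nu}\le\inf_{\mathcal L}\bar\gamma_\varepsilon(\mathcal L)\le CN^{\bar\nu},\qquad \bar\nu-\nu=\frac{(\nu-1)^2}{2-\nu}=O(\varepsilon^2).$$

*Proof.* Let $X$ be the set of followers of depth at least $\ell=N/2$, so that $\kappa\le\sqrt2$. The lower bounds in (i) and (iii) follow from Corollary 1 and $32\pi\log(8\sqrt2)<244$. Part (ii) follows from (3) and $\gamma_0\ge1/2$. The upper bounds follow from Theorem 2, since $D=N$ and $\|R\|\le N$. ∎

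The same proof covers the Cartesian product of a path of length $D$ with any connected graph, when the leaders occupy one end layer. One uses the forest of parallel paths and replaces $N$ by $D$. This includes multi-lane formations and lattices of every dimension.

**Example 2.** The angle $\arcsin\varepsilon$ is the largest phase error allowed by the uncertainty. Phase errors of $30^\circ$, $45^\circ$ and $60^\circ$ give optimal orders $N^{4/3}$, $N^{3/2}$ and $N^{5/3}$. In each case the undirected platoon has order $N^2$ by Proposition 1, and the unit-weight directed platoon grows exponentially by Example 1. For independent perturbations with $\varepsilon=0.1$, the two exponents in (iii) are approximately $1.064$ and $1.068$.

Reweighting the directed path without adding edges cannot reach the optimum.

**Proposition 2.** *If $N\ge2$ and each vehicle uses only its predecessor, then every protocol satisfies*
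$$\gamma_\varepsilon\ge c\,\frac{N^{\nu+1/2}}{(\log N)^{\nu+1}}.$$

*Proof.* Since $\nu+1/2<3$, we may assume $\gamma_\varepsilon\le N^3$. Stability then forces the weights to be positive. Write them as $1/\tau_i$ with $\tau_i\ge1$, and put
$$n=\lfloor N/2\rfloor,\qquad S=\sum_{i\le n}\tau_i,\qquad T=\max_{i\le n}\tau_i.$$
The first $n$ vehicles form a platoon with $\gamma_0^{\rm row}=S$ and $\gamma_\varepsilon^{\rm row}\le N^{7/2}$. The row version of (3) gives $S\ge c(N/\log N)^\nu$.

At $z=\varepsilon e^{j\theta}/T$ we have $|1+\tau_iz|^2\le1-\varepsilon^2\tau_i/T$ for $i\le n$. The $(n,1)$ entry of the resolvent is $\tau_1\prod_{i\le n}(1+\tau_iz)^{-1}$. By Lemma 1,
$$N^3\ge\exp\big(\varepsilon^2S/(2T)\big),$$
and hence $T\ge cS/\log N$.

Finally, the column of $\mathcal L^{-1}$ belonging to a vehicle $i\le n$ with $\tau_i=T$ has at least $N/2$ entries equal to $T$. Thus $\gamma_\varepsilon\ge T\sqrt{N/2}$. ∎

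The proof explains the role of the added edges. A robust directed path must contain slow vehicles, and their errors are copied by every vehicle behind them. An edge from the grandparent lets most of the signal bypass a slow vehicle, so that only a small part of its error is passed on.

## 7. Summary

For single-integrator platoons with static bounded weights, a fixed range of at least two and a common multiplicative uncertainty of size $\varepsilon$, the optimal worst-case $\mathcal H_\infty$ norm has order $N^{1+\frac2\pi\arcsin\varepsilon}$. Properly designed directed networks therefore keep a polynomial advantage over the undirected platoon for every $\varepsilon<1$, while the square-root exponent of [1] is unattainable for every $\varepsilon>0$. The underlying lower bound holds on every graph, and the construction works on every rooted forest.

For independent perturbations we have only bracketed the optimal exponent, and its exact value remains open. The lower bounds concern static weights and an uncertainty bound that is constant in frequency. They do not cover dynamic controllers or uncertainty that vanishes at zero frequency.
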